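# Planted Clique Is Hard for Circuits with Low-Degree Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a clique of size $k$ planted in $G(n,\frac12)$ by circuits with *low-degree gates*. This means that every gate, as a function of the input graph, is approximated on $G(n,\frac12)$ by a low-degree polynomial, with error a sufficiently small inverse polynomial in the circuit size. The depth is unrestricted. We ask two questions.

1. *Can a small circuit of this kind detect cliques smaller than $\sqrt n$?*
2. *Can such a circuit beat the known sublinear time algorithms for larger cliques?*

We prove unconditionally that for $k\le n^{1/2-\epsilon}$, Boolean circuits with gates of degree $n^{-\epsilon}(n/k)^2$ need size $n^{\Omega(\log n)}$. This covers every circuit whose gates have sensitivity at most $n^{-\epsilon}(n/k)^2$. The size bound is tight, and the same statement for degree $\widetilde O((n/k)^2)$ would imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

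The same argument applies to large cliques. Consider numerically stable arithmetic circuits of polynomial size and magnitude, whose gates are approximated to error $n^{-\omega(1)}$ in degree $n^{o(1)}$. They must read $(n/k)^3n^{-o(1)}$ entries of the adjacency matrix, and $n^{2-o(1)}$ entries if $k=o(\sqrt{n\log n})$. Both bounds are attained, so in this model the cost of detection jumps from $n^{2-o(1)}$ to $\widetilde O(n^{3/2})$ at $\sqrt{n\log n}$.

## 1 Introduction

A clique of size $k$ planted in $G(n,\frac12)$ can be found in polynomial time when $k=\Omega(\sqrt n)$ [AKS98]. The *Planted Clique Conjecture* says that it cannot even be detected efficiently when $k\le n^{1/2-\epsilon}$. Mardia, Asi and Chandrasekher [MAC20] showed that detection takes only $\widetilde O((n/k)^3)$ time once $k$ is a large multiple of $\sqrt{n\log n}$. They asked whether this is optimal, and whether time $n^{2-\Omega(1)}$ is possible for $k=o(\sqrt{n\log n})$. They also suggested that a single cause might explain the hardness of the problem at every clique size.

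Two basic unconditional lower bounds are known. An algorithm must read $\Omega((n/k)^2)$ entries of the adjacency matrix [RS20]. For $k\le n^{1/2-\epsilon}$, a polynomial must have degree $\Omega(\log^2n)$ [Hop18]. Neither bound can be substantially improved, because exhaustive search needs only $\widetilde O((n/k)^2)$ entries and degree $O(\log^2n)$. To go further, one has to charge for computation.

We do so by counting the gates of a circuit. We restrict the degree of each gate separately, so the circuit as a whole may read the entire graph and reuse its work freely. This leads to two questions.

1. *Can a small circuit with low-degree gates detect cliques smaller than $\sqrt n$?*
2. *Can it beat the sublinear time algorithms of [MAC20]?*

Under the conditions below, the answer to both is no, and both answers follow from one theorem.

### 1.1 Our Contribution

**Impossibility results for small cliques.** Let $k\le n^{1/2-\epsilon}$. Theorem 1 shows that a Boolean circuit of size $B\le n^{c\log n}$ cannot detect the clique if every gate is within mean squared error $B^{-C}$ of a polynomial of degree $n^{-\epsilon}(n/k)^2$. Here $c$ and $C$ depend only on $\epsilon$, we take $B\ge n$, and the error is measured only on $G(n,\frac12)$. Such a circuit also cannot tell whether a given vertex is in the clique.

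The permitted degree always exceeds $n$, so a gate may depend arbitrarily on entire rows of the adjacency matrix. For $k=n^{o(1)}$ it approaches the maximum possible degree $\binom n2$. Raising it slightly above $(n/k)^2$ would separate $\mathsf{NP}$ from $\mathsf{P/poly}$ (Section 4.2).

The bound extends to exact integer arithmetic with values at most $B$. It also extends to bounded, numerically stable real arithmetic, where the permitted degree is $n^{2-\epsilon}/k^4$.

**Impossibility results for large cliques.** Consider stable circuits of polynomial size and magnitude whose gates are approximated to error $n^{-\omega(1)}$ in degree $n^{o(1)}$. Theorems 1 and 3 give the following picture.

| Clique size | Entries that must be read | Gates that suffice |
|---|---|---|
| $k\le n^{1/2-\epsilon}$ | detection is impossible | – |
| $\omega(\sqrt n)=k=o(\sqrt{n\log n})$ | $n^{2-o(1)}$ | $O(n^2)$ |
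| $k=\omega(\sqrt{n\log n})$ | $(n/k)^3n^{-o(1)}$ | $\widetilde O((n/k)^3)$ |

**Algorithms.** The upper bounds are known algorithms. We only check that they can be implemented in this model.

These are lower bounds for a restricted model, and they do not prove the Planted Clique Conjecture. For example, no gate may compute the parity or the exact majority of all the edges. Circuits also read their input non-adaptively.

### 1.2 Open problems

1. The table concerns a fixed set of entries.

   > *Do its lower bounds hold for adaptive programs whose registers have low degree?*

2. We allow a smaller degree for real arithmetic than for integer arithmetic.

   > *Does Theorem 1 hold for stable real circuits with gates of degree $n^{-\epsilon}(n/k)^2$?*

## 2 Related work

Unconditional evidence for the conjecture includes lower bounds for the Metropolis process [Jer92], statistical queries [FGR+17], sum-of-squares [BHK+19] and low-degree polynomials [Hop18, KWB19]. The low-degree bounds apply regardless of the cost of evaluating the polynomial, and therefore stop at degree about $\log^2n$. Ours require a small circuit and reach polynomial degree.

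Query complexity with unlimited computation is studied in [RS20, HMP24, Hul26]. The exponent $3$ was shown to be optimal for non-adaptive rectangular algorithms, assuming the conjecture, in [MAC20]. Mardia, Verchand and Wein [MVW24] proved it for non-adaptive polynomials of degree $o(\log^2n)$, and left the range $k=o(\sqrt{n\log n})$ open. We borrow their step of discarding heavily queried vertices.

The closest work in method is Rossman's lower bound for bounded-depth circuits [Ros08]; see also [LRR17]. It shows, gate by gate, that no gate depends on a large part of a planted subgraph. We follow that outline. We know of no earlier version that allows gate degree larger than $n$ together with cliques of polynomial size. Other circuit lower bounds restrict negations [Raz85, Ros14] or depth [GMZ23].

Replacing each gate by an approximator comes from Razborov [Raz85]. Measuring progress by a matching inside the clique appears in the quantum query lower bounds of Gilani and Zhou [GZ26]. Our way of locating a vertex cover resembles Clarkson's iterative reweighting [Cla95].

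## 3 Our techniques

### 3.1 Impossibility results

Section 5 defines bounded, integer and stable circuits. A function is *$(d,\zeta)$-concentrated* if it is within mean squared error $\zeta$, on $G(n,\frac12)$, of a polynomial of degree at most $d$.

**Definition 3.1 (Low-degree circuit).** Fix $n$ and $k$. A circuit that reads $Q$ entries is *$(\epsilon,C,B)$-low-degree* if it is $B$-bounded, all its gates are $(d,B^{-C})$-concentrated for some $d\ge1$, and one of the following holds.

- **(I)** It is an integer circuit and $d\le n^{-\epsilon}(n/k)^2$.
- **(II)** It is $B$-stable and $d\le n^{-\epsilon}(n/k)^4/Q$.

We write $\mathbb E_{\rm null}$ and $\mathbb E_{\rm pl}$ for expectations without and with the planted clique.

**Theorem 1.** *For every $\epsilon\in(0,\frac12)$ there are $c,C>0$ such that the following holds for large $n$. Let $1\le D\le c\log n$ be an integer, let $B=n^D$, and let $g$ be the output of an $(\epsilon,C,B)$-low-degree circuit that reads $Q$ entries.*

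*(i) If $k\le n^{1/2-\epsilon}$, then*
$$|\mathbb E_{\rm pl}\,g-\mathbb E_{\rm null}\,g|\le n^{-\epsilon/4}\sqrt{\operatorname{Var}_{\rm null}g}+1/B.\tag{1}$$
*This remains true if the planted clique is conditioned to contain a given vertex.*

*(ii) If $k^2\le2^{-CD}n\log n$ and $Q\le n^{-\epsilon}(n/k)^4$, then (1) holds.*

*(iii) If $Q\le n^{-\epsilon}(n/k)^3$ and $g$ takes values in $[0,1]$, then $|\mathbb E_{\rm pl}\,g-\mathbb E_{\rm null}\,g|=O(n^{-\epsilon/4})$.*

For constant $D$, part (ii) covers every $k=o(\sqrt{n\log n})$. The lower bounds in the table follow by applying the theorem with each fixed $\epsilon$.

Behind Theorem 1 is the fact that a low-degree circuit sees the clique only through subgraphs with a small vertex cover. Let $A\sim G(n,\frac12)$, let $K$ be the planted set, and put $p=k/n$. For a graph $F$, let $F[K]$ be its set of edges inside $K$. For a set $P$ of *pinned* vertices, $\mathbb E_P$ denotes expectation over $A$ and $K$ given $P\subseteq K$, and
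$$p_P(H)=\Pr[V(H)\subseteq K\mid P\subseteq K]\le p^{|V(H)\setminus P|}.$$

**Theorem 2.** *For every $\epsilon\in(0,\frac12)$ there are $c,C>0$ such that the following holds for large $n$, all integers $1\le D\le c\log n$, and $B=n^D$. Take an $(\epsilon,C,B)$-low-degree circuit. Let $F_0$ be a graph formed by some of the entries it reads, with maximum degree $\kappa$, and suppose that*
$$|F_0|\,p^4\le n^{-\epsilon},\qquad \kappa p^2\le2^{-CD}\log n .$$
*Let $|P|\le1$. Then there is a family $\mathcal F\ni\emptyset$ of subgraphs of $F_0$, each with a vertex cover of size at most $CD$, such that every gate $g$ satisfies*
$$\Big|\mathbb E_P\,g(A\cup F_0[K])-\sum_{H\in\mathcal F}p_P(H)\,\widehat g(H)\Big|\le 1/B .$$

### 3.2 Intuition for the proof

We would like to say that each gate depends on few planted edges. This is false, because a gate may depend on the whole row of a clique vertex. The right statement is that the relevant planted edges can be covered by few vertices.

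Degree $d$ makes it unlikely that a gate depends jointly on $j$ disjoint planted edges. The gain is about $(dp^2)^j\le n^{-\epsilon j}$. Two difficulties remain. A union bound over vertex covers costs powers of $k$, which overwhelm this gain. Also, we know that gates have low degree only on $G(n,\frac12)$, whereas we must analyse them on partly planted graphs.

We handle both by locating the cover gradually. In one round, we divide the vertices into about $n^{1/L}$ cells, for a large constant $L$. We replace each gate's value by a signed combination of its values on graphs in which only the edges at a few cells are planted. The cost of enumerating these choices is now much smaller than the gain.

This replacement respects sums exactly and products almost exactly. It therefore yields an almost correct evaluation of the circuit on the planted graph. Integrality or stability then forces it to be close to the true evaluation.

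After $2L$ rounds, the planted edges have a cover of size $O(D)$, and such plantings are statistically mild. We run the induction backwards from there. The conclusion of each round transfers the degree bound to the partly planted graphs needed in the preceding round.

## 4 On the relationship between low-degree gates and other restrictions

### 4.1 Which Boolean circuits are covered?

The *sensitivity* of a gate is the maximum, over input graphs, of the number of entries whose individual flip changes the gate's value.

**Corollary 4.1.** *Let $k\le n^{1/2-\epsilon}$. Suppose a Boolean circuit of fan-in two detects the planted clique with constant advantage, and all its gates have sensitivity at most $n^{-\epsilon}(n/k)^2$. Then it has size $n^{\Omega(\log n)}$.*

*Proof.* A Boolean function of sensitivity $s$ is $(O(s\log(1/\zeta)),\zeta)$-concentrated [GSTW16]. Apply Theorem 1(i) with $\epsilon/2$ and $D=\lfloor c\log n\rfloor$, for which $\log(B^C)=O(\log^2n)$. ∎

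Bounded-depth circuits are also covered. A circuit of unbounded fan-in, size $S$ and depth $h$ computes a function that is $(O(\log S)^{h-1}\log(2/\zeta),\zeta)$-concentrated [Tal17]. Hence Theorem 1(i) applies up to depth $\log n/(3\log\log n)$.

### 4.2 What would a larger degree imply?

Let $k\ge4\log n$, and suppose $\mathsf{NP}\subseteq\mathsf{P/poly}$. Then a polynomial-size circuit can decide whether the first $\lceil4(n/k)\log n\rceil$ vertices contain a clique of size $3\log n$. This detects the planted clique with advantage $1-o(1)$. Every gate depends on $O((n/k)^2\log^2n)$ entries, and so has at most that degree. Proving Theorem 1(i) for this degree would therefore show that $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

## 5 Notation and Technical Definitions

Logarithms are base $2$ unless written $\ln$. For $W\subseteq[n]$, let $E(W)$ be the set of pairs in $W$. Graphs are subsets of $E([n])$, and $V(H)$ is the set of vertices that meet an edge of $H$.

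The null graph $A$ is uniform. The set $K$ is a uniform $k$-subset of $[n]$, independent of $A$, and the planted graph is $A\cup E(K)$. A *test* is a function $g$ from graphs to $[0,1]$. Its *advantage* is $|\mathbb E_{\rm pl}\,g-\mathbb E_{\rm null}\,g|$.

Let $\chi_e(A)$ be $1$ if $e\in A$ and $-1$ otherwise. Put $\chi_H=\prod_{e\in H}\chi_e$ and $f=\sum_H\widehat f(H)\chi_H$. Norms and inner products refer to the null distribution. Thus $f$ is $(d,\zeta)$-concentrated exactly when $\sum_{|H|>d}\widehat f(H)^2\le\zeta$.

For a graph $U$, put $f_U(A)=f(A\cup U)$. Define $\Delta_ef=f_{\{e\}}-f$ and $\Delta_H=\prod_{e\in H}\Delta_e$. These operators commute, and
$$f_U=\sum_{H\subseteq U}\Delta_Hf.\tag{2}$$

### 5.1 Model of Computation

A *circuit* is a sequence of gates. Each gate is an entry $\mathbf 1[e\in A]$, a real constant, or the sum or product of two earlier gates. We identify a gate with the function it computes, and we regard the constant $1$ as a gate.

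- A circuit is *$B$-bounded* if it has at most $B$ gates and every gate has absolute value at most $B$ on every graph.
- It is an *integer circuit* if all its constants are integers.
- It is *$B$-stable* if the following holds on every graph. When errors of total absolute value $Z\le1/B$ are added at the product gates during evaluation, no gate's value changes by more than $BZ$.

A Boolean circuit becomes an integer circuit by writing $\neg g=1-g$ and $g\wedge g'=gg'$. This multiplies its size by a constant and preserves concentration.

## 6 Lower bounds

We prove Theorem 2 and then deduce Theorem 1. In this section $O(\cdot)$ hides only absolute constants.

Let $L=\lceil L_0/\epsilon\rceil$, where $L_0$ is a large absolute constant, and put
$$m=\lceil n^{1/L}\rceil,\quad q=L+1,\quad t_\ell=(10L)^\ell D,\quad b=t_{2L},\quad R=2q^b .$$
Take $C$ large and then $c$ small in terms of $\epsilon$. For large $n$ we then have
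$$n\le m^L\le n^2,\qquad 2^b\le R\le m,\qquad R\kappa p^2\le\ln m,\qquad n^{2b}\le B^C.\tag{3}$$
In particular $b\le\log n$ and $b\le CD$.

### 6.1 Filters and thin graphs

For a graph $G$, let $\mathbf 1_G(H)=\mathbf 1[H\subseteq G]$. A *filter* is a function $\phi=\sum_Gc_G\mathbf 1_G$, and its *cost* is $\sum_G|c_G|$. By (2), the random variable
$$X_\phi f:=\sum_{H\subseteq E(K)}\phi(H)\,\Delta_Hf(A)\quad\text{equals}\quad\sum_Gc_G\,f(A\cup G[K]).\tag{4}$$
Note that $\mathbf 1_G\mathbf 1_{G'}=\mathbf 1_{G\cap G'}$.

**Definition 6.1 (Thin pair).** Let $F\subseteq F_0$, $P\subseteq[n]$ and $0\le\ell\le2L$. The pair $(F,P)$ is *$\ell$-thin* if there is a height function $h:[n]\to\{0,\dots,L\}$ such that:

- $|h^{-1}(i)|\le t_\ell\,m^{L-i}$ for every $i$;
- $h=L$ on $P$;
- every edge $uv\in F$ has an endpoint of height $L$ or satisfies $h(u)+h(v)\ge\ell$.

The pair $(F_0,P)$ is $0$-thin when $|P|\le1$. If $(F,P)$ is $2L$-thin, then the at most $b$ vertices of height $L$ cover $F$.

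Now fix an $\ell$-thin pair with $\ell<2L$, and put
$$t=t_\ell,\qquad M=Lt,\qquad\text{so that } t_{\ell+1}=10M.$$
By (3), $m^{O(M)}=n^{O(t)}$. Also $B\le n^t$ and $|P|\le t$.

For each $i<L$, divide $h^{-1}(i)$ into at most $tm$ *cells* of size at most $m^{L-i-1}$. A *block* is the set of pairs joining two given cells, or lying inside one cell. There are at most $(Ltm)^2\le m^3$ blocks. A *matching* is a set of blocks no two of which share a cell.

Fix an order on the blocks. Given a graph $H$, scan the blocks in this order. Select a block if it contains an edge of $H$ and shares no cell with a block already selected. Call the resulting matching $\mu(H)$. For a matching $\mu$, define
$$\sigma_\mu(H)=\mathbf 1_F(H)\,\mathbf 1[\mu(H)=\mu].$$

**Lemma 6.2 (One round).**

*(a) There is $F_\mu\subseteq F$ with $\sigma_\mu(H)=\mathbf 1_{F_\mu}(H)\prod_{\beta\in\mu}\mathbf 1[H\cap\beta\ne\emptyset]$. Hence $\sigma_\mu$ is a signed sum of $2^{|\mu|}$ filters $\mathbf 1_G$ with $G\subseteq F_\mu$.*

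*(b) There are $n^{O(t)}$ matchings with $|\mu|\le2M$. For each of them, and each $P'\supseteq P$ with $|P'\setminus P|\le4M$, the pair $(F_\mu,P')$ is $(\ell+1)$-thin.*

*(c) If $\nu=\max(|\mu(H)|,|\mu(H')|)$, then $\nu/2\le|\mu(H\cup H')|\le4\nu$.*

*Proof.* (a) Call a block *free* if it is not in $\mu$ and shares no cell with an earlier block of $\mu$. The scan returns $\mu$ exactly when $H$ meets every block of $\mu$ and no free block. Let $F_\mu$ be $F$ with the free blocks deleted. For the second claim, expand each factor as $1-\mathbf 1[H\cap\beta=\emptyset]$.

(b) The count follows from the bound on the number of blocks. Every edge of $F_\mu$ has an endpoint of height $L$ or an endpoint in a cell used by $\mu$. Raise the height by one on these cells, of which there are at most $4M$. Then set the height to $L$ on $P'$. The edge condition now holds with $\ell+1$. At most $(t+8M)m^{L-i}\le t_{\ell+1}m^{L-i}$ vertices have height $i$.

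(c) Every block that meets a graph $G$ uses one of the at most $2|\mu(G)|$ cells of $\mu(G)$. Apply this with $G=H\cup H'$ to get the lower bound. Apply it with $G=H$ and $G=H'$ to get the upper bound. ∎

### 6.2 The induction

**Proposition 6.3.** *Let $(F,P)$ be $\ell$-thin with $|P|\le k$. There is a family $\mathcal F\ni\emptyset$ of subgraphs of $F$, each with a vertex cover of size at most $b$, with the following property. Let $G\subseteq F$, let $g,g'$ be gates, let $U,U'\subseteq E(P)$, and put $f=g_Ug'_{U'}$. Then*
$$\Big|\mathbb E_P\,f(A\cup G[K])-\sum_{H\in\mathcal F,\ H\subseteq G}p_P(H)\widehat f(H)\Big|\le n^{-10t_\ell}.\tag{5}$$

Theorem 2 is the case $\ell=0$, $G=F=F_0$, $g'=1$.

We use downward induction on $\ell$. For $\ell=2L$, let $\mathcal F$ consist of all subgraphs of $F$. The error in (5) is then zero, by (2) and Lemma 8.1.

For the rest of this subsection, assume the proposition for $\ell+1$. Fix an $\ell$-thin pair $(F,P)$, keep the notation of Section 6.1, and put
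$$\xi=n^{-\epsilon M/8}=n^{-\epsilon Lt/8}.$$
Since $\epsilon L\ge L_0$, a large $L_0$ makes $\xi$ outweigh each factor $n^{O(t)}$ below.

**Lemma 6.4 (Large matchings contribute little).** *Let $M/4<|\mu|\le2M$. For every graph $G$, every gate $g$ and every $U\subseteq E(P)$,*
$$\mathbb E_P\big|X_{\mathbf 1_G\sigma_\mu}\,g_U\big|\le n^{O(t)}\xi .$$

*Proof.* Put $j=|\mu|$.

**Step 1: pass to single edges.** Order the pairs within each block. If $H$ meets every block of $\mu$, let $J$ consist of the first edge of $H$ in each of these blocks. Grouping the terms of (4) by $J$ and using Lemma 6.2(a) and (2) gives
$$X_{\mathbf 1_G\sigma_\mu}\,g_U=\sum_J\mathbf 1[V(J)\subseteq K]\;y_J(A\cup G_J[K]),\qquad y_J=\Delta_Jg_U .$$
Here $J$ ranges over the subsets of $G\cap F_\mu$ that consist of one pair from each block of $\mu$. The graph $G_J$ is obtained from $G\cap F_\mu$ by deleting the pairs of $J$ and their predecessors in their blocks.

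Each $J$ has $2j$ distinct vertices, none of them in $P$. Write $P_J=P\cup V(J)$. If $|P|+2j>k$, every term vanishes. Otherwise
$$\mathbb E_P\big|X_{\mathbf 1_G\sigma_\mu}\,g_U\big|\le p^{2j}\sum_J\mathbb E_{P_J}\big|y_J(A\cup G_J[K])\big|.\tag{6}$$

**Step 2: return to the null distribution.** Let $u_J=\mathbb E_{P_J}\,y_J(A\cup G_J[K])^2$. The pair $(F_\mu,P_J)$ is $(\ell+1)$-thin by Lemma 6.2(b). The function $y_J^2$ is a signed sum of $4^j$ products $g_{U_1}g_{U_2}$ with $U_1,U_2\subseteq E(P_J)$. The induction hypothesis therefore supplies a family $\mathcal F_J$ such that
$$u_J\le\langle\Lambda_J,y_J^2\rangle+4^jn^{-100M},\qquad\Lambda_J=\sum_{H\in\mathcal F_J,\ H\subseteq G_J}p_{P_J}(H)\chi_H .$$
Since $|P_J|\le5M$, Lemmas 8.2 and 8.3 give $\|\Lambda_J\|_q\le2m^{5M}\le2n^{10t}$.

Let $q'=q/(q-1)$, and recall that $q-1=L$. The weighted AM–GM inequality gives
$$\|y_J^2\|_{q'}\le\big(\|y_J\|_2^2\big)^{1/q'}\big(\|y_J\|_\infty^2\big)^{1/q}\le n^{20t}\|y_J\|_2^2+n^{-20M}\|y_J\|_\infty^2 .$$
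We have $\|y_J\|_\infty^2\le4^jB^2\le n^{3M}$. We also have $\|y_J\|_2^2\le2^{|U|}\|\Delta_Jg\|_2^2$, where $2^{|U|}\le2^{t^2}\le m^t$. Hölder's inequality now yields
$$u_J\le n^{O(t)}\|\Delta_Jg\|_2^2+n^{-4M}.$$
There are at most $|F_0|^j\le n^{4M}$ sets $J$. Since $j\le b$, (3) gives $n^{2j}B^{-C}\le1$. Summing over $J$ with Lemma 8.1, we get
$$\sum_Ju_J\le n^{O(t)}d^{\,j}.\tag{7}$$

**Step 3: use the degree bound.** In case (I), $y_J$ is integer-valued, so $|y_J|\le y_J^2$. By (7), the right side of (6) is at most $n^{O(t)}(dp^2)^j$.

In case (II), Cauchy–Schwarz bounds it by
$$p^{2j}\Big(|F_0|^j\sum_Ju_J\Big)^{1/2}\le n^{O(t)}\big(d\,|F_0|\,p^4\big)^{j/2}.$$
In both cases the bound is at most $n^{O(t)}n^{-\epsilon j/2}\le n^{O(t)}\xi$. ∎

Fix $G\subseteq F$ and define the filter
$$a=\sum_{|\mu|\le M}\mathbf 1_G\sigma_\mu,\qquad\text{that is,}\qquad a(H)=\mathbf 1\big[H\subseteq G,\ |\mu(H)|\le M\big].$$
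By Lemma 6.2, it has integer coefficients and cost $n^{O(t)}$.

**Lemma 6.5 (Products are almost preserved).** *For all gates $g,g'$ and all $U,U'\subseteq E(P)$,*
$$\mathbb E_P\big|X_a(g_Ug'_{U'})-X_ag_U\cdot X_ag'_{U'}\big|\le n^{O(t)}\xi .$$

*Proof.* For every graph $G_1$ we have $\mathbf 1_{G_1}(H\cup H')=\mathbf 1_{G_1}(H)\mathbf 1_{G_1}(H')$. So by (4), the difference equals
$$\sum_{H,H'\subseteq E(K)}w(H,H')\,\Delta_Hg_U(A)\,\Delta_{H'}g'_{U'}(A),\qquad w(H,H')=a(H\cup H')-a(H)a(H').$$
The same identity shows that $w$ is a combination of functions $\mathbf 1_{G_1}(H)\mathbf 1_{G_2}(H')$ whose coefficients have absolute sum $n^{O(t)}$.

The function $w$ vanishes unless $H,H'\subseteq G$. For such $H,H'$, let $\nu=\max(|\mu(H)|,|\mu(H')|)$ and apply Lemma 6.2(c). If $\nu\le M/4$, both terms of $w$ equal $1$. If $\nu>2M$, both equal $0$. Therefore
$$w(H,H')=\sum_{M/4<\max(|\mu|,|\mu'|)\le2M}w(H,H')\,\sigma_\mu(H)\,\sigma_{\mu'}(H').$$
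The difference is thus a combination, with coefficients of absolute sum $n^{O(t)}$, of products
$$X_{\mathbf 1_{G_1}\sigma_\mu}\,g_U\cdot X_{\mathbf 1_{G_2}\sigma_{\mu'}}\,g'_{U'} .$$
In each product, Lemma 6.4 applies to one factor. The other has absolute value at most $2^{2M}B=n^{O(t)}$. ∎

*Proof of Proposition 6.3 for $\ell$.*

**Step 1: the filtered values evaluate the circuit.** Fix $U\subseteq E(P)$ and give each gate $g$ the value $X_ag_U$.

Since $a(\emptyset)=1$ and $a(\{e\})=\mathbf 1[e\in G]$, constants and input gates receive their true values on the graph $A\cup U\cup G[K]$. Sum gates are evaluated correctly, by linearity. Let $Z$ be the total absolute error at the product gates. There are at most $B$ of them, so Lemma 6.5 gives $\mathbb E_PZ\le n^{O(t)}\xi$.

Suppose that $Z\le1/B$. In case (I), all the errors are integers, so they vanish and the evaluation is exact. In case (II), every value is within $BZ$ of the true one.

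If instead $Z>1/B$, the assigned and true values are both at most $n^{O(t)}$ in absolute value, so they differ by at most $n^{O(t)}Z$. Hence every gate satisfies
$$\mathbb E_P\big|g_U(A\cup G[K])-X_ag_U\big|\le n^{O(t)}\xi .$$
Apply this to $g_U$ and to $g'_{U'}$, and use Lemma 6.5 once more. For $f=g_Ug'_{U'}$ we obtain
$$\mathbb E_P\big|f(A\cup G[K])-X_af\big|\le n^{O(t)}\xi.\tag{8}$$

**Step 2: expand the filtered value.** For $|\mu|\le M$, let $\mathcal F_\mu$ be the family that the induction hypothesis gives for $(F_\mu,P)$. The filter $\mathbf 1_G\sigma_\mu$ is a signed sum of at most $2^M$ filters $\mathbf 1_{G'}$ with $G'\subseteq F_\mu$. Applying (5) to each of them gives
$$\Big|\mathbb E_PX_{\mathbf 1_G\sigma_\mu}f-\sum_{H\in\mathcal F_\mu}\mathbf 1_G(H)\sigma_\mu(H)\,p_P(H)\widehat f(H)\Big|\le2^Mn^{-100M}.$$
Define
$$\mathcal F=\{H\subseteq F:\ |\mu(H)|\le M,\ H\in\mathcal F_{\mu(H)}\}.$$
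This family contains $\emptyset$, does not depend on $G$ or $f$, and its members have vertex covers of size at most $b$. Sum the last inequality over $\mu$ and add (8). The error in (5) is at most $n^{O(t)}(\xi+n^{-100Lt})$, which is at most $n^{-10t}$ for large $L_0$. ∎

### 6.3 Proof of Theorem 1

The family produced for Theorem 2 has vertex covers of size at most $b$. When $|P|\le1$, the only subgraph of $E(P)$ is the empty graph. So Theorem 2, Cauchy–Schwarz and Lemma 8.3 give
$$|\mathbb E_P\,g(A\cup F_0[K])-\mathbb E_{\rm null}\,g|\le\sqrt{R^{|P|}(e^{\lambda_P}-1)\operatorname{Var}_{\rm null}g}+1/B,\tag{9}$$
where $\lambda_P\le|P|\,m\kappa p^2+2m^3n^{-\epsilon}$. For large $L_0$ and $n$, the factor $R^{|P|}(e^{\lambda_P}-1)$ is at most $n^{-\epsilon/2}$ if $P=\emptyset$. The same holds if $|P|=1$ and $\kappa p^2\le n^{-\epsilon}$.

Decrease $c$ so that $2^{-CD}\ge n^{-\epsilon/2}$.

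For (i) and (ii), let $F_0$ consist of all the entries that the circuit reads. Then $g(A\cup F_0[K])$ is its output on the planted graph. In both cases $|F_0|p^4\le n^{-\epsilon}$ and $\kappa p^2\le k^2/n\le2^{-CD}\log n$, so (9) applies. In (i) we also have $\kappa p^2\le n^{-2\epsilon}$, which gives the conditioned statement.

For (iii), call a vertex *heavy* if the circuit reads more than $n^{-\epsilon/2}p^{-2}$ entries in its row. There are at most $2n^{-\epsilon/2}/p$ heavy vertices, so $K$ contains one with probability at most $2n^{-\epsilon/2}$. Let $F_0$ consist of the entries read that meet no heavy vertex. This graph satisfies the hypotheses of Theorem 2. Moreover $g(A\cup F_0[K])=g(A\cup E(K))$ unless $K$ contains a heavy vertex. Now (9) gives (iii). ∎

## 7 Algorithms

We check that exhaustive search, edge counting, and the subsampled degree test of [MAC20] all have implementations with low-degree gates. The last of these builds on [Kuč95].

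**Theorem 3.** *There is an absolute constant $C_0$ such that, for $1\le\alpha\le\log n$, the following tests exist. Each has advantage $1-o(1)$ and is computed by a $B$-bounded circuit whose gates are $(\operatorname{polylog}n,\,B^{-\alpha})$-concentrated.*

*(i) For $k\ge C_0\alpha\log n$, a Boolean circuit with $B=n^{O(\alpha\log n)}$.*

*(ii) For $k=\omega(\sqrt n)$, a $B$-stable circuit with $O(n^2)$ gates and $B=n^4$.*

*(iii) For $k\ge C_0\sqrt{\alpha n\log n}$, a $B$-stable circuit with $\widetilde O((n/k)^3)$ gates and $B=n^4$.*

Constant $\alpha$ in (i) shows that the bound $n^{\Omega(\log n)}$ is tight. Letting $\alpha$ grow slowly in (ii) and (iii) gives the upper bounds in the table.

*Proof.* Let $C_1$ be a large absolute constant.

(i) Put $r=\lceil C_1\alpha\log n\rceil$ and $B=n^{r+3}$. Take the OR, over all $r$-sets, of the AND of their pairs. Partial ANDs have degree at most $r^2$. A partial OR is nonzero with null probability at most $n^r2^{-\binom r2}\le B^{-\alpha}$.

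For the other two parts we use one device. Let $S$ be a sum of $w$ distinct signs $\chi_e$, and suppose $w\theta^2=O(1)$. Compute $(\cos\theta S,\sin\theta S)$ with $O(w)$ gates, by rotating through the angle $\theta\chi_e$ once for each sign. Rotations do not amplify errors.

The squared Fourier coefficients of $e^{ij\theta S}$, grouped by degree, have the distribution $\mathrm{Bin}(w,\sin^2j\theta)$. By a Chernoff bound, every bounded trigonometric polynomial in $\theta S$ of polylogarithmic degree has the required concentration. The same applies to the intermediate rotations. Put $\tau=(1-\cos\theta S)/2$.

(ii) Let $S$ be the sum of all the signs, let $\theta=\pi/\binom k2$, and output $\tau$. In probability, $\theta S$ tends to $0$ under the null distribution and to $\pi$ under the planted one.

(iii) Fix disjoint vertex sets $V_1$ and $V_2$ with $|V_1|=\lceil p^{-1}\log n\rceil$ and $|V_2|=w=\lceil C_1\alpha p^{-2}\log n\rceil$. These fit in $[n]$ when $C_0$ is large. For $v\in V_1$, compute $\tau_v$ from $S_v=\sum_{u\in V_2}\chi_{uv}$ with $\theta=\pi/(pw)$.

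Apply $x\mapsto3x^2-2x^3$ to $\tau_v$ a total of $O(\log\log n)$ times, and call the result $\tau'_v$. This maps $[0,\frac14]$ into $[0,n^{-6\alpha}]$ and $[\frac34,1]$ into $[1-n^{-6\alpha},1]$. Output $1-\prod_v(1-\tau_v')$.

Under the null distribution, Hoeffding's inequality gives $\Pr[|\theta S_v|>1]\le n^{-6\alpha}$, so $\mathbb E\tau'_v\le2n^{-6\alpha}$. Every partial product is therefore within mean squared error $B^{-\alpha}$ of the constant $1$.

Under the planted distribution, with probability $1-o(1)$ the set $V_1$ contains a clique vertex $v$, and $|K\cap V_2|=(1+o(1))pw$. Then $\theta S_v\to\pi$ in probability, and the output tends to $1$.

Finally, the iteration amplifies errors by a polylogarithmic factor, and the last product amplifies their sum by $O(1)$. So the circuit is $B$-stable. ∎

## 8 Auxiliary Lemmas

**Lemma 8.1.** *For every function $f$ and graph $J$, we have $\mathbb E\,\Delta_Jf=\widehat f(J)$. If $|f|\le B$ and $f$ is $(d,\zeta)$-concentrated, then*
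$$\sum_{|J|=j}\|\Delta_Jf\|_2^2\le2^j\big(d^{\,j}B^2+n^{2j}\zeta\big).$$

*Proof.* Checking on characters gives
$$\Delta_Jf=\prod_{e\in J}(1-\chi_e)\sum_{H\supseteq J}\widehat f(H)\chi_{H\setminus J}.$$
This proves the first claim. It also shows that the sum in the statement equals $2^j\sum_H\binom{|H|}{j}\widehat f(H)^2$. Split this sum at $|H|=d$. ∎

**Lemma 8.2 (Hypercontractivity; see [OD14, Chapter 9]).** *For $q\ge2$ and every real function $f$,*
$$\|f\|_q^2\le\sum_H(q-1)^{|H|}\widehat f(H)^2 .$$

The last lemma is where the thresholds $\sqrt n$ and $\sqrt{n\log n}$ enter.

**Lemma 8.3.** *Use the parameters of Section 6. Let $\mathcal F$ be a family of subgraphs of $F_0$ with vertex covers of size at most $b$. Put*
$$x=Rp^2,\qquad\lambda_P=|P|\kappa x+2|F_0|x^2e^{\kappa x}.$$
*Then*
$$\sum_{H\in\mathcal F}(q-1)^{|H|}p_P(H)^2\le R^{|P|}e^{\lambda_P}\le2m^{2|P|}.$$
*The terms with $H\not\subseteq E(P)$ sum to at most $R^{|P|}(e^{\lambda_P}-1)$.*

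*Proof.* Fix $W=V(H)\setminus P$ and put $s=|P|+|W|$. There are at most $2^s$ choices of a vertex cover of size at most $b$ inside $P\cup W$. Each meets at most $bs$ pairs of $P\cup W$. So the weights $(q-1)^{|H|}$ of the graphs with this $W$ sum to at most $2^sq^{bs}=R^s$. These graphs contribute at most $R^{|P|}x^{|W|}$.

A graph without isolated vertices has a spanning forest of stars, each with at least two vertices. Take such a forest in $H$ and delete $P$. This partitions $W$ into pieces of two kinds: single $F_0$-neighbours of $P$, and vertex sets of stars of $F_0$ with at least two vertices. The sum of $x^{|Y|}$ over all possible pieces $Y$ is at most
$$|P|\kappa x+\sum_vx\big((1+x)^{\deg_{F_0}(v)}-1\big)\le|P|\kappa x+x^2e^{\kappa x}\sum_v\deg_{F_0}(v)=\lambda_P .$$
Hence $\sum_Wx^{|W|}\le\prod_Y(1+x^{|Y|})\le e^{\lambda_P}$. The set $W=\emptyset$ contributes $1$, and it corresponds to $H\subseteq E(P)$.

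Finally, (3) gives $R\le m$, $e^{\kappa x}\le m$ and $2|F_0|x^2e^{\kappa x}\le2m^3n^{-\epsilon}=o(1)$. ∎

## References

[AKS98] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Computing*, 2019.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[GMZ23] D. Gamarnik, E. Mossel, I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. Preprint, 2023.

[GSTW16] P. Gopalan, R. Servedio, A. Tal, A. Wigderson. Degree and sensitivity: tails of two distributions. arXiv:1604.07432, 2016.

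[GZ26] A. S. Gilani, X. Zhou. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263, 2026.

[HMP24] W. Huleihel, A. Mazumdar, S. Pal. Random subgraph detection using queries. *JMLR*, 2024.

[Hop18] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[Hul26] W. Huleihel. Fundamental limits of query-based subgraph detection. arXiv:2607.17118, 2026.

[Jer92] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.

[Kuč95] L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 1995.

[KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[LRR17] Y. Li, A. Razborov, B. Rossman. On the AC⁰ complexity of subgraph isomorphism. *SIAM J. Computing*, 2017.

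[MAC20] J. Mardia, H. Asi, K. A. Chandrasekher. Finding planted cliques in sublinear time. arXiv:2004.12002, 2020.

[MVW24] J. Mardia, K. A. Verchand, A. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451, 2024.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Raz85] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 1985.

[Ros08] B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.

[Ros14] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM J. Computing*, 2014.

[RS20] M. Rácz, B. Schiffer. Finding a planted clique by adaptive probing. *ALEA*, 2020.

[Tal17] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. *CCC*, 2017.
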